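# Safeguarded Muown: Row-Norm Control with Optimal Rates on the Original Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Muown splits an $m\times n$ weight matrix into row magnitudes and row directions, and trains them with a sign-type method and with Muon. Its convergence theorem assumes that the reparameterized loss is smooth along the trajectory, and it bounds only the reparameterized gradient. We show that this guarantee does not transfer to the original loss. Muown can oscillate forever around a non-stationary point, and under every constant tuning its worst-case complexity without noise exceeds that of Muon by a factor $\Omega(m)$. We then add three safeguards, which leave the iterates unchanged while three observable quantities stay in range. With assumptions on the original loss only, and from any initialization, the resulting method makes the true gradient smaller than $\epsilon$ in nuclear norm with leading sample complexity $O(\min\{m,n\}\,\epsilon^{-(3p-2)/(p-1)})$, where $p\in(1,2]$ is the order of the bounded noise moment. This is minimax optimal, including the dimension dependence. The bound also controls the $\ell_1$-norm of the magnitude gradient, has no burn-in term, and extends to Nesterov momentum and, with minibatches, to Adam on the magnitudes.

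## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum, which bounds each step in spectral norm. The weights themselves may still grow. Lion et al. (2026) traced this growth to the row norms and proposed Muown, which writes
$$W=\operatorname{Diag}(g/\|R\|_{\rm row})\,R$$
and trains $R$ with Muon and $g$ with Adam. They report better perplexity than Muon on language models with up to 2.7B parameters.

Their main theorem replaces Adam by SignSGD with momentum and concerns $\widetilde{\mathcal L}(g,R)=\mathcal L(W)$. If $\widetilde{\mathcal L}$ is $\widetilde L$-smooth along the trajectory, the initial gap is at most $\Delta$, and the two gradient blocks have variances $\sigma_g^2$ and $\sigma_R^2$, then
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\widetilde{\mathcal L}(g_t,R_t)\|_*\le 6\sqrt{\frac{\widetilde L\Delta}{T}}+8\Big(\frac{\widetilde L\Delta\hat\sigma^2}{T}\Big)^{1/4}+\frac{4\hat\sigma}{T^{1/3}}.\tag{1}$$
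Here $\hat\sigma=\sqrt m\,\sigma_g+\sqrt{\min\{m,n\}}\,\sigma_R$, and $\|\cdot\|_*$ adds the $\ell_1$-norm of the first block to the nuclear norm of the second.

Both the hypothesis and the conclusion of (1) refer to the reparameterization. Smoothness of $\mathcal L$ does not make $\widetilde{\mathcal L}$ globally smooth, since the latter is singular at zero rows of $R$. And, as Lion et al. point out, the two gradients need not be comparable. We ask whether row magnitudes can be trained separately while keeping an optimal guarantee for $\mathcal L$ itself.

### 1.1 Contribution

- We show that a change to the algorithm is necessary (Proposition 1). The reparameterized gradient can tend to zero while the true gradient stays large, and aligned rows cost a factor $m$ for every step size and momentum.
- We introduce Safeguarded Muown and prove that it attains the minimax sample complexity for $\|\nabla\mathcal L\|_{S_1}$ (Theorem 1). The theorem makes no assumption on the trajectory. It allows zero rows and infinite variance, and it has no counterpart of the last term in (1). Theorem 2 covers Adam on the magnitudes.
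- For Muown without safeguards, we replace trajectory smoothness by a condition that can be read off a run (Corollary 1). Under the hypotheses of (1), we also improve $T^{-1/3}$ to $T^{-1/2}$, and we extend the bound to heavy tails (Theorem 3).

Section 2 reviews earlier work. Section 3 describes the two failures and the algorithm, and Section 4 states the guarantees. All proofs are in Appendix A.

## 2 Related Work

**Complexity of Muon.** Analyses of Muon such as that of Shen et al. (2025) build on the momentum argument of Cutkosky and Mehta (2020), and so does ours. Under spectral smoothness and $p$-th moment noise, Hübler et al. (2026b) and Zhang and Lin (2026) prove the complexity $\Theta(\min\{m,n\}\epsilon^{-(3p-2)/(p-1)})$ for nuclear-norm stationarity. We take from Hübler et al. (2026b) the idea of estimating the noise in the Schatten-$p$ norm. These results concern additive updates of $W$ and do not cover a reparameterization.

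**Magnitudes and Directions.** The parameterization above is weight normalization (Salimans and Kingma, 2016). That it has spurious stationary points at $g=0$ is known (Wu et al., 2020). Cisneros-Velarde et al. (2024) give training guarantees that depend on the smallest weight norm. The closest work after Lion et al. is Hübler et al. (2026a), who treat $\|R\|_{\rm row}$ as a gauge variable that sets an angular step size. They prove a bound of the form (1) for the Riemannian gradient, for an idealized update of the directions alone. Yuan et al. (2026) also measure stationarity by a row-wise projected gradient.

**Relaxed Smoothness and Sign Methods.** Absorbing error terms proportional to the gradient norm is familiar from $(L_0,L_1)$-smoothness (Zhang et al., 2020). The view of Adam as a sign method appears in Balles and Hennig (2018) and Crawshaw et al. (2022).

Our main technical step is a dimension-free estimate of the same relative kind for the safeguarded reparameterization (Lemma 2). To our knowledge, it gives the first guarantee for the joint magnitude and direction dynamics of a Muown-type method whose hypotheses and conclusion both concern the original loss.

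## 3 Method

**Notation.** We write $X_i$ for row $i$ of $X$, $\|X\|_{\rm row}$ for the vector of Euclidean row norms, and $d=\min\{m,n\}$. The Schatten norms are $\|\cdot\|_{S_p}$, so $S_\infty$, $S_2$ and $S_1$ denote the spectral, Frobenius and nuclear norms. $\operatorname{Diag}$ builds a diagonal matrix and $\operatorname{diag}$ extracts a diagonal. Products $\odot$ and quotients of vectors are entrywise. The matrix $\operatorname{polar}(X)$ is obtained by replacing the nonzero singular values of $X$ by one, and $\operatorname{sgn}(0)=0$.

### 3.1 Motivation

Let $D=\operatorname{Diag}(1/\|R\|_{\rm row})R$ and $G=\nabla\mathcal L(W)$. The chain rule gives
$$\nabla_g\widetilde{\mathcal L}=\operatorname{diag}(GD^\top),\qquad \nabla_R\widetilde{\mathcal L}=\operatorname{Diag}(g/\|R\|_{\rm row})\big(G-\operatorname{Diag}(\nabla_g\widetilde{\mathcal L})D\big).\tag{2}$$
By *plain Muown* we mean the method that starts from $R_1=W_1$ and $g_1=\|W_1\|_{\rm row}$, keeps moving averages $\mathbf m_t$ and $M_t$ of the stochastic versions of (2) with momentum $\beta$, and sets
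$$g_{t+1}=g_t-\eta\operatorname{sgn}(\mathbf m_t),\qquad R_{t+1}=R_t-\eta\operatorname{polar}(M_t).$$
This is Algorithm 2 of Lion et al., with the buffers started at zero as in their Algorithm 1. The next result holds for either initialization of the buffers.

**Proposition 1 (Two Failures of Plain Muown).** *Suppose the gradients are exact.*

*(a) Let $\mathcal L(w_1,w_2)=\sin w_2$ on $\mathbb R^{1\times2}$, $\beta=0$ and $0<\eta\le1/2$. There is a starting point with norm in $[1/2,1]$ for which $\widetilde{\mathcal L}$ is smooth along the trajectory with an absolute constant and $\nabla\widetilde{\mathcal L}(g_t,R_t)\to0$, but $\|\nabla\mathcal L(W_t)\|_{S_1}>1/2$ for all $t$.*

*(b) Fix any $m,n\ge1$, $\eta>0$, $\beta\in[0,1)$ and $0<\epsilon\le1/4$, and let $W_1=\mathbf 1e_1^\top$. There is a loss that is $1$-smooth in spectral norm, with initial gap at most $1$, such that $\|\nabla\mathcal L(W_t)\|_{S_1}\ge\epsilon$ for all $t\le m/(26\epsilon^2)$.*

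**Vanishing Ratios.** Part (a) uses the momentum that Lion et al. prescribe for exact gradients. So (1) cannot be restated for $\nabla\mathcal L$. The cause is that the ratio $g_i/\|R_i\|_2$ tends to zero and hides the tangential part of $G$ in (2).

**Row Coherence.** On the class in part (b), Muon needs $O(\epsilon^{-2})$ steps. A sign step on $g$, however, moves $W$ by as much as $\eta\|D\|_{S_\infty}$, and $\|D\|_{S_\infty}=\sqrt m$ when the rows are aligned.

### 3.2 Safeguarded Muown

We add three safeguards, with parameters $K\ge1$, $\tau>0$ and $\kappa\ge1$.

1. A *window* keeps the ratio $s_i$ between $g_i$ and the norm of $R_i$ in $[1/K,K]$. It rescales $R$ and leaves $W$ unchanged.
2. A *floor* replaces the row norm near zero by the Huber-type function
$$\rho(x)=\begin{cases}\|x\|_2,&\|x\|_2\ge2\tau,\\ \tau+\|x\|_2^2/(4\tau),&\|x\|_2<2\tau,\end{cases}\qquad \nabla\rho(x)=\frac{x}{\max\{\|x\|_2,2\tau\}}.$$
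3. A *gate* $\omega\in(0,1]$ damps the row rescaling when $\|D\|_{S_\infty}>\kappa$.

**Algorithm 1 (Safeguarded Muown).** Take any $W_1$, a step size $\eta$, and momentum $\beta=1-\alpha\in[0,1)$. Set $s_1=\mathbf 1$, $\mathbf m_0=0$ and $M_0=0$. At step $t$:

1. *Decompose.* Set
$$R=\operatorname{Diag}(1/s_t)W_t,\quad r_i=\rho(R_i),\quad g=s_t\odot r,$$
$$D=\operatorname{Diag}(1/r)R,\quad Q_i=\nabla\rho(R_i),\quad \omega=\frac{\kappa}{\max\{\kappa,\|D\|_{S_\infty}\}}.$$
2. *Split the gradient.* Draw a stochastic gradient $\hat G_t$ at $W_t$ and set $(\hat a_t,\hat B_t)=J_t\hat G_t$. The linear map $J_t$ is
$$J_tG=(a,B),\qquad a=\omega\operatorname{diag}(GD^\top),\qquad B=\operatorname{Diag}(s_t)\big(G-\operatorname{Diag}(a)Q\big).\tag{3}$$
3. *Average.* Set $\mathbf m_t=\beta\mathbf m_{t-1}+\alpha\hat a_t$ and $M_t=\beta M_{t-1}+\alpha\hat B_t$. Let $\widetilde M_t=M_t$, or $\widetilde M_t=\beta M_t+\alpha\hat B_t$ for Nesterov momentum.
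4. *Step.* With $u_t=\operatorname{sgn}(\mathbf m_t)$ and $O_t=\operatorname{polar}(\widetilde M_t)$, set
$$g^+=g-\eta u_t,\qquad R^+=R-\eta O_t,\qquad r_i^+=\rho(R_i^+).$$
5. *Recompose.* Set
$$s^+=(1-\omega)s_t+\omega\,g^+/r^+,\qquad W_{t+1}=\operatorname{Diag}(s^+)R^+,\qquad s_{t+1}=\operatorname{clip}_{[1/K,K]}(s^+).$$

Compared with Muown, a step needs one more spectral norm and no further matrix-valued state. If $\omega=1$ and both $R_i$ and $R_i^+$ have norm at least $2\tau$, then row $i$ of $W_{t+1}$ has norm exactly $|g_i^+|$. The magnitude optimizer then governs the row norm, whether or not the window is active.

Moreover, suppose that plain Muown satisfies
$$\frac1K\le\frac{g_{t,i}}{\|R_{t,i}\|_2}\le K,\qquad \|R_{t,i}\|_2\ge2\tau,\qquad \|D_t\|_{S_\infty}\le\kappa\qquad\text{for all }i\text{ and }t\le T.\tag{4}$$
Then no safeguard acts. By induction, Algorithm 1 with $\widetilde M_t=M_t$ and the same samples produces the same $W_1,\dots,W_T$, and (3) reduces to (2).

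## 4 Convergence Analysis

**Setup and Geometry.** We use the product norm of Lion et al. and its dual,
$$\|(u,O)\|=\max\{\|u\|_\infty,\|O\|_{S_\infty}\},\qquad \|(a,B)\|_*=\|a\|_1+\|B\|_{S_1}.$$
Our stationarity measure is $\|H_t\|_*$, where $H_t=J_t\nabla\mathcal L(W_t)$. Under (4), it is the measure in (1).

**Assumption 1.** There are $L,\Delta>0$ with $\mathcal L(W_1)-\inf\mathcal L\le\Delta$ and $\|\nabla\mathcal L(W)-\nabla\mathcal L(W')\|_{S_1}\le L\|W-W'\|_{S_\infty}$ for all $W,W'$.

**Assumption 2.** We have $\hat G_t=\nabla\mathcal L(W_t,\xi_t)$ with i.i.d. $\xi_t$. For some $p\in(1,2]$ and all $W$,
$$\mathbb E\,\nabla\mathcal L(W,\xi)=\nabla\mathcal L(W),\qquad \mathbb E\|\nabla\mathcal L(W,\xi)-\nabla\mathcal L(W)\|_{S_p}^p\le\sigma^p.$$

A moment bound in nuclear norm implies Assumption 2. Throughout, we set
$$\theta=\frac{p-1}{p},\qquad \Lambda=16K^2\kappa^2L,\qquad \bar\sigma=4K\min\{\kappa d^{\theta},\sqrt m\}\,\sigma.$$

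**Stochastic Convergence.** Our main result uses one sample per step.

**Theorem 1 (Convergence on the Original Loss).** *Let Assumptions 1 and 2 hold, and let $W_1$, $K,\kappa\ge1$ and $T\ge1$ be arbitrary. Run Algorithm 1, with or without Nesterov momentum, using*
$$\alpha=\min\Big\{1,\Big(\frac{\Lambda\Delta}{\bar\sigma^2T}\Big)^{\frac p{3p-2}}\Big\},\qquad \eta=\sqrt{\frac{\alpha\Delta}{\Lambda T}},\qquad \tau\ge\frac{640K^2\eta}{\alpha},$$
*where $\alpha=1$ if $\sigma=0$. Then*
$$\frac1{KT}\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(W_t)\|_{S_1}\le\frac1T\sum_{t=1}^T\mathbb E\|H_t\|_*\le11\sqrt{\frac{\Lambda\Delta}T}+35\Big(\frac{\Lambda\Delta\,\bar\sigma^{\frac p{p-1}}}T\Big)^{\frac{p-1}{3p-2}}.\tag{5}$$

The numbers $K$ and $\kappa$ are chosen by the user, and the smallest admissible floor tends to zero as $T$ grows. For fixed $K$, $\kappa$ and $p$, the number of samples needed to reach accuracy $\epsilon$ is
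$$O\Big(\frac{L\Delta}{\epsilon^2}+\min\{m,n\}\,\frac{L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big).\tag{6}$$

**Optimality.** Zhang and Lin (2026, Theorem 3.1) prove the following, with constants depending only on $p$. Suppose that $\epsilon\le c_p'\min\{\sqrt{L\Delta},\sigma\}$ and
$$\max\{m,n\}\ge C_p\frac{L\Delta}{\epsilon^2}\Big(\log\big(3+\tfrac{L\Delta}{\epsilon^2}\big)+\tfrac p{p-1}\log\big(3+\tfrac\sigma\epsilon\big)\Big).$$
Then every randomized method that sees only stochastic gradients needs, in the worst case, $c_p$ times the second term of (6) to reach $\mathbb E\|\nabla\mathcal L\|_{S_1}\le\epsilon$. Their instances satisfy our assumptions, so (6) is minimax optimal in this regime.

Taking $\kappa=\sqrt m$ switches the gate off, since $\|D\|_{S_\infty}\le\sqrt m$ always. Without noise, Theorem 1 then gives $O(mL\Delta/\epsilon^2)$ steps. Proposition 1(b) extends to this case (Appendix A.1), so the factor $m$ is the exact price of removing the gate.

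**Comparison with Muon.** For the nuclear norm alone, (6) equals the optimal rate of Muon. The measure $\|H_t\|_*$ is stronger, and for it (5) improves on what the known rates imply. Take $p=2$ and $K=1$, so that the measure is a function of $W_t$. Converting by Lemma 1 gives the following coefficients of $L\Delta\sigma^2\epsilon^{-4}$. This is a comparison of upper bounds.

| Guarantee | Coefficient | At $m=n$, $\kappa=m^{1/4}$ |
|---|---|---|
| SGD (Ghadimi and Lan, 2013) | $m^2$ | $m^2$ |
| Muon (Shen et al., 2025; Hübler et al., 2026b) | $\kappa^4d$ | $m^2$ |
| Theorem 1 | $\min\{\kappa^4d,\ \kappa^2m\}$ | $m^{3/2}$ |

**Adam on the Magnitudes.** In practice, Muown uses Adam with fixed decay rates and large batches. Fix $\beta^2<\beta_2<1$ and $\epsilon_{\rm A}>0$. Let $v_0=0$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)\hat a_t\odot\hat a_t$, and replace the sign in step 4 by
$$u_t=\frac1\Gamma\cdot\frac{\mathbf m_t/(1-\beta^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon_{\rm A}},\qquad \Gamma=\big((1-\beta_2)(1-\beta^2/\beta_2)\big)^{-1/2}.\tag{7}$$
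This is bias-corrected Adam (Kingma and Ba, 2015) with learning rate $\eta/\Gamma$.

**Theorem 2 (Convergence with Adam).** *Let Assumptions 1 and 2 hold, and put $c=\alpha(1-\sqrt{\beta_2})/(2\Gamma)$. Run Algorithm 1 with (7), averaging $b$ independent samples per step. If $T\ge8/(c\alpha)$, $\eta=\sqrt{\alpha\Delta/(\Lambda T)}$ and $\tau\ge640K^2\eta/(c\alpha)$, then*
$$\frac1T\sum_{t=1}^T\mathbb E\|H_t\|_*\le\frac{11}c\sqrt{\frac{\Lambda\Delta}{\alpha T}}+\frac{48\bar\sigma}c\Big(\frac\alpha b\Big)^\theta+2m\epsilon_{\rm A}.$$

For $\epsilon\le\sqrt{L\Delta}$, take $T\asymp L\Delta/\epsilon^2$, $b\asymp1+d(\sigma/\epsilon)^{1/\theta}$ and $\epsilon_{\rm A}\lesssim\epsilon/m$. The sample count $Tb$ is again (6), with constants that also depend on $\beta$ and $\beta_2$.

**Plain Muown.** The analysis gives two results for the method without safeguards.

**Corollary 1.** *Let Assumptions 1 and 2 hold, run plain Muown with the parameters of Theorem 1, and let $\mathcal A$ be the event (4). Then both*
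$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal A}}T\sum_{t=1}^T\|\nabla\widetilde{\mathcal L}(g_t,R_t)\|_*\Big]\quad\text{and}\quad\mathbb E\Big[\frac{\mathbf 1_{\mathcal A}}{KT}\sum_{t=1}^T\|\nabla\mathcal L(W_t)\|_{S_1}\Big]$$
*are at most the right-hand side of (5).*

**Theorem 3 (Plain Muown under Trajectory Smoothness).** *Suppose that $\widetilde{\mathcal L}$ has initial gap at most $\Delta$ and is defined and $\widetilde L$-smooth, in the product norm, on each segment between consecutive iterates of plain Muown. Suppose that the errors in the two blocks of (2) are conditionally centered, with $p$-th moments at most $\sigma_g^p$ in $\ell_p$ and $\sigma_R^p$ in $S_p$. Let $\hat\sigma=m^\theta\sigma_g+d^\theta\sigma_R$, $T\ge8$, and*
$$\alpha=\max\Big\{\frac8T,\ \min\Big\{1,\Big(\frac{\widetilde L\Delta}{\hat\sigma^2T}\Big)^{\frac p{3p-2}}\Big\}\Big\},\qquad\eta=\sqrt{\frac{\alpha\Delta}{\widetilde LT}}.$$
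*Then, with or without Nesterov momentum,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\widetilde{\mathcal L}(g_t,R_t)\|_*\le11\sqrt{\frac{\widetilde L\Delta}T}+35\Big(\frac{\widetilde L\Delta\,\hat\sigma^{\frac p{p-1}}}T\Big)^{\frac{p-1}{3p-2}}+24\hat\sigma\Big(\frac8T\Big)^{\theta}.$$

At $p=2$, the hypotheses of (1) imply these. The burn-in cost drops from $(\hat\sigma/\epsilon)^3$ to $(\hat\sigma/\epsilon)^2$ samples.

The proof of Theorem 1 shows that the linearization error of a step and the change in $J_t$ are both of order $\eta/\tau$ relative to $\|J_tG\|_*$. They can therefore be absorbed into the descent term, which is why $\tau$ does not appear in (5). Applied to the averaged noise, the same estimate lets us bound that noise in the original coordinates.

## 5 Conclusion

A small reparameterized gradient does not certify that Muown has approached a stationary point. After bounding the ratios, smoothing the row norm at zero and damping the rescaling of coherent rows, the method converges on the original loss at the optimal rate. It also becomes well defined for zero-initialized layers, which Lion et al. list as a limitation of Muown.

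**Limitations and Future Work.** We treat one matrix, exact polar factors and no weight decay. The constants are not optimized, and we report no experiments. While the gate is active, the magnitude optimizer only partly governs the row norms. If all rows are above the floor, then $\|D\|_{S_\infty}\ge\sqrt{m/n}$, so very tall matrices need a larger $\kappa$ to keep the gate open. We do not know whether the dependence on $\kappa$ in the noise term is optimal.

## A Proofs

### A.1 Proposition 1

**Part (a).** Write $R=r(\cos\phi,\sin\phi)$, so that $w_2=g\sin\phi$. By (2),
$$\nabla_g\widetilde{\mathcal L}=\cos(w_2)\sin\phi,\qquad\nabla_R\widetilde{\mathcal L}=\frac gr\cos(w_2)\cos\phi\cdot(-\sin\phi,\cos\phi).$$
While $0<|g_t|\le1$ and $0<|\phi_t|<\pi/2$, the iteration is therefore
$$g_{t+1}=g_t-\eta\operatorname{sgn}\phi_t,\qquad\phi_{t+1}=\phi_t-\psi_t\operatorname{sgn}g_t,\qquad r_{t+1}^2=r_t^2+\eta^2,$$
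where $\psi_t=\arctan(\eta/r_t)$.

Let $k\ge1$ be the largest integer with $(k+\frac12)\eta\le1$, and take $g_1=r_1=(k+\frac12)\eta\in[\frac12,1]$. With $r_t^2=r_1^2+(t-1)\eta^2$, the numbers $\psi_t$ decrease strictly to zero. Hence $\chi_t=\sum_{j\ge0}(-1)^j\psi_{t+j}$ satisfies $0<\chi_t<\psi_t$ and $\chi_t-\psi_t=-\chi_{t+1}$. Choose
$$\phi_1=\psi_1+\dots+\psi_k+\chi_{k+1}<\frac{(k+1)\eta}{r_1}\le\frac43<\frac\pi2.$$
Both $g_t$ and $\phi_t$ stay positive during the first $k$ steps, which end at $(g_{k+1},\phi_{k+1})=(\eta/2,\chi_{k+1})$. By induction,
$$(g_t,\phi_t)=(-1)^{t-k-1}(\eta/2,\chi_t)\qquad\text{for }t\ge k+1.$$
Since $\phi_t\to0$ and $r_t\to\infty$, we have $\nabla\widetilde{\mathcal L}\to0$. But $|w_2|\le1$ throughout, so $\|\nabla\mathcal L(W_t)\|_{S_1}\ge\cos1>1/2$.

Each step in $R$ is orthogonal to $R$. All segments between consecutive iterates thus lie in $\{|g|\le1,\ \|R\|_2\ge1/2\}$, where the second derivatives of $\widetilde{\mathcal L}$ are bounded by an absolute constant.

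**Part (b).** Let $\mathcal L(W)=f(x)$, where $x=(W-W_1)e_1\in\mathbb R^m$. If $f$ is $1$-smooth in $\ell_2$, then $\mathcal L$ is $1$-smooth in spectral norm, and $\|\nabla\mathcal L\|_{S_1}=\|\nabla f\|_2$. Every row of the gradient is parallel to the corresponding row of $R_1$. So $R$ never moves, $x_1=0$, and $x_{t+1}=x_t-\eta\operatorname{sgn}(\mathbf m_t)$, where $\mathbf m_t$ averages the gradients of $f$. Put $\eta_0=4\pi\epsilon/m$.

*Case $\eta\le\eta_0$.* Let $f$ depend only on the first coordinate $x^{(1)}$. Its derivative equals $-\epsilon$ up to $1/(2\epsilon)$, then rises to zero with slope one, and stays zero. The gap is $1/2+\epsilon^2/2\le1$. For $t\le m/(26\epsilon^2)$ we have $x_t^{(1)}\le t\eta_0\le1/(2\epsilon)$, so the gradient has norm $\epsilon$.

*Case $\eta>\eta_0$.* We let the slope oscillate between the iterates, in the spirit of the examples of Cartis et al. (2010). Put $\ell=\eta/\lfloor\eta/\eta_0\rfloor\in[\eta_0,2\eta_0)$, let $\bar x$ be the mean of the coordinates of $x$, and define
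$$f(x)=-\epsilon\sin(x^{(1)}-\bar x)-\frac{\epsilon\ell}\pi\sin\frac{2\pi\bar x}\ell.$$
The Hessians of the two terms act on the orthogonal directions $e_1-\mathbf 1/m$ and $\mathbf 1$. Their norms are at most $\epsilon$ and $4\pi\epsilon/(m\ell)\le1$, so $f$ is $1$-smooth. The gap is at most $\epsilon+8\epsilon^2/m\le1$. At every integer multiple of $\eta\mathbf 1$, the gradient is $-\epsilon(e_1+\mathbf 1/m)$. This vector has negative entries and norm at least $\epsilon$. Hence $x_t=(t-1)\eta\mathbf 1$ and $\|\nabla f(x_t)\|_2\ge\epsilon$ for all $t$. $\square$

The same proof applies to Algorithm 1 with $\kappa=\sqrt m$, started at $W_1=2K\tau\mathbf 1e_1^\top$. In both cases no coordinate of $x_t$ decreases. So the floor is never active, $\omega=1$, $O_t=0$, and $x_t$ follows the same recursion.

### A.2 Geometry of One Step

We use two elementary inequalities:
$$\|\operatorname{diag}(GX^\top)\|_1\le\|G\|_{S_1}\|X\|_{S_\infty},\qquad\|\operatorname{Diag}(a)X\|_{S_1}\le\sum_i|a_i|\,\|X_i\|_2.\tag{8}$$
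The first holds because its left side equals $\max_{\|v\|_\infty\le1}\langle G,\operatorname{Diag}(v)X\rangle$. The second is the triangle inequality over rows.

The function $\rho$ is nondecreasing in $\|x\|_2$ and satisfies $\rho(x)\ge\max\{\tau,\|x\|_2\}$. Its gradient is the projection of $x/(2\tau)$ onto the unit ball. So $\rho$ is $1$-Lipschitz and $\nabla\rho$ is $1/(2\tau)$-Lipschitz. In particular, the rows of $D$ and $Q$ have norm at most one. By definition, $\|\omega D\|_{S_\infty}\le\kappa$.

**Lemma 1.** *For every $t$ and $G$,*
$$K^{-1}\|G\|_{S_1}\le\|J_tG\|_*\le3K\min\{\kappa\|G\|_{S_1},\ \sqrt m\,\|G\|_{S_2}\}.$$

*Proof.* Let $J_tG=(a,B)$. Then $G=\operatorname{Diag}(1/s_t)B+\operatorname{Diag}(a)Q$, and (8) gives $\|G\|_{S_1}\le K\|B\|_{S_1}+\|a\|_1$. This proves the lower bound.

By (3) and (8), $\|J_tG\|_*\le(1+K)\|a\|_1+K\|G\|_{S_1}$ and $\|a\|_1\le\kappa\|G\|_{S_1}$. Also, both $\|a\|_1$ and $\|G\|_{S_1}$ are at most $\sum_i\|G_i\|_2\le\sqrt m\|G\|_{S_2}$. The upper bounds follow. $\square$

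**Lemma 2.** *Let $\delta=32K^2\eta/\tau\le1/4$, and let steps 4 and 5 use any $U_t=(u_t,O_t)$ with $\|U_t\|\le1$. Then, for every matrix $G$,*

1. $\|W_{t+1}-W_t\|_{S_\infty}\le4K\kappa\eta$,
2. $|\langle G,W_{t+1}-W_t\rangle+\eta\langle J_tG,U_t\rangle|\le\delta\eta\|J_tG\|_*$,
3. $\|(J_{t+1}-J_t)G\|_*\le\delta\|J_tG\|_*$.

*Proof.* We drop the index $t$ and mark quantities at time $t+1$ by a prime. Write $JG=(a,B)$ and $h=K\eta/\tau\le1/128$, so that $\delta=32Kh$.

The rows of $O$ have norm at most one, so $|r_i^+-r_i|\le\eta$. Define
$$z=g^+-s\odot r^+=-\eta u-s\odot(r^+-r).$$
Then $s^+=s+\omega z/r^+$ and $|z_i|\le\eta(1+s_i)\le2K\eta\min\{1,s_i\}$. Since $r_i^+\ge\tau$,
$$|s_i^+-s_i|\le2h\min\{1,s_i\},\qquad|r_i/r_i^+-1|\le\eta/\tau\le h.\tag{9}$$
Using $R=\operatorname{Diag}(r)D$, we obtain the identity
$$W'-W=-\eta\operatorname{Diag}(s^+)O+\operatorname{Diag}(z\odot r/r^+)\,\omega D.\tag{10}$$

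*Claim 1.* By (9) and (10), the spectral norm of the step is at most $\eta(K+2h)+2K\eta(1+h)\kappa\le4K\kappa\eta$.

*Claim 2.* By (3) and (10), the expression inside the absolute value equals
$$-\eta\sum_i(s_i^+-s_i)\langle G_i,O_i\rangle+\sum_ia_i\Big[z_i\Big(\frac{r_i}{r_i^+}-1\Big)-s_i\big(r_i^+-r_i+\eta\langle Q_i,O_i\rangle\big)\Big].$$
By (8) and (9), the first term is at most $2h\eta\|G\|_{S_1}$ in absolute value. Smoothness of $\rho$ gives $|r_i^+-r_i+\eta\langle Q_i,O_i\rangle|\le\eta^2/(4\tau)$. Each square bracket is thus bounded in absolute value by $2K\eta^2/\tau+K\eta^2/(4\tau)\le3h\eta$. By Lemma 1, the total is at most $5Kh\eta\|JG\|_*$.

*Claim 3.* The clipped value $s_i'$ lies between $s_i$ and $s_i^+$. Hence $R_i'=q_iR_i^+$, where $q_i=s_i^+/s_i'$, and both $q_i$ and $s_i'/s_i$ lie between $1$ and $s_i^+/s_i$. By (9),
$$|q_i-1|\le2h,\qquad|s_i'/s_i-1|\le2h.$$

For $q>0$, the quotient $\rho(qx)/\rho(x)$ lies between $1$ and $q$. This follows from monotonicity and from $|\rho(qx)-\rho(x)|\le|q-1|\rho(x)$. So $q_ir_i^+/r_i'$ lies between $1$ and $q_i$ as well. We can now write
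$$D_i'=\mu_iD_i-\nu_iO_i,\qquad\mu_i=\frac{q_ir_i^+}{r_i'}\cdot\frac{r_i}{r_i^+},\qquad\nu_i=\frac{q_i\eta}{r_i'},$$
with $|\mu_i-1|\le4h$ and $0\le\nu_i\le2h/K$.

Let $k=\max\{\kappa,\|D\|_{S_\infty}\}\ge1$. Then
$$|k'-k|\le\|D'-D\|_{S_\infty}\le4h\|D\|_{S_\infty}+2h\le6hk.$$
Since $\omega'/\omega=k/k'$, this gives $|\mu_i\omega'/\omega-1|\le10h/(1-6h)\le11h$.

Write $J'G=(a',B')$. We have $a_i'=(\mu_i\omega'/\omega)a_i-\omega'\nu_i\langle G_i,O_i\rangle$. By (8) and Lemma 1,
$$\|a'-a\|_1\le11h\|a\|_1+\frac{2h}K\|G\|_{S_1}\le13h\|JG\|_*.$$

The vectors $\nabla\rho(qx)$ and $\nabla\rho(x)$ point in the same direction. Their lengths are $\min\{qy,1\}$ and $\min\{y,1\}$, with $y=\|x\|_2/(2\tau)$, so they differ by at most $|q-1|$. Therefore $\|Q_i'-Q_i\|_2\le2h+\eta/(2\tau)\le3h$. Finally,
$$B'-B=\operatorname{Diag}(s'/s-\mathbf 1)B-\operatorname{Diag}(s')\big[\operatorname{Diag}(a'-a)Q'+\operatorname{Diag}(a)(Q'-Q)\big].$$
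By (8), its nuclear norm is at most $(2h+13Kh+3Kh)\|JG\|_*$. Adding the two blocks gives $\|(J'-J)G\|_*\le31Kh\|JG\|_*$. $\square$

Under Assumption 1, the descent lemma and claims 1 and 2 give
$$\mathcal L(W_{t+1})-\mathcal L(W_t)\le-\eta\langle H_t,U_t\rangle+\delta\eta\|H_t\|_*+\tfrac12\Lambda\eta^2.\tag{11}$$
Next, write
$$H_{t+1}-H_t=(J_{t+1}-J_t)\nabla\mathcal L(W_t)+J_{t+1}\big(\nabla\mathcal L(W_{t+1})-\nabla\mathcal L(W_t)\big).$$
By Lemma 1 and claim 1, the second term has norm at most $3K\kappa\cdot L\cdot4K\kappa\eta$. With claim 3,
$$\|H_{t+1}-H_t\|_*\le\delta\|H_t\|_*+\Lambda\eta.\tag{12}$$

### A.3 Momentum and Noise

Sums over $t$ run from $1$ to $T$ unless stated otherwise. Let
$$\hat H_t=(\hat a_t,\hat B_t),\qquad N_t=(\mathbf m_t,\widetilde M_t),\qquad Z_t=\alpha\sum_{j=1}^t\beta^{t-j}(\hat H_j-H_j),\qquad Z_0=0.$$
The next lemma holds on each sample path. It uses only step 3 of the algorithm and the inequalities listed in its statement.

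**Lemma 3.** *Suppose that (11) and (12) hold, that $\mathcal L(W_1)-\mathcal L(W_{T+1})\le\Delta$, and that for some $c\in(0,1]$ and $\epsilon_0\ge0$,*
$$\|U_t\|\le1,\qquad\sum_t\langle N_t,U_t\rangle\ge c\sum_t\big(\|N_t\|_*-\epsilon_0\big).\tag{13}$$
*If $\delta\le c\alpha/20$ and $\alpha T\ge8/c$, then*
$$\frac1T\sum_t\|H_t\|_*\le\frac1c\Big(\frac{2\Delta}{\eta T}+\frac{9\Lambda\eta}\alpha+\frac{12}T\sum_t\|Z_t\|_*\Big)+2\epsilon_0.$$

*Proof.* Put $\Sigma=\sum_t\|H_t\|_*$ and $V=\sum_{t<T}\|H_{t+1}-H_t\|_*$. By (12), $V\le\delta\Sigma+\Lambda\eta T$. Averaging the inequality $\|H_1\|_*\le\|H_t\|_*+V$ over $t$ gives $\|H_1\|_*\le\Sigma/T+V$.

The bias $Y_t=(\mathbf m_t,M_t)-H_t-Z_t$ satisfies $Y_1=-\beta H_1$ and $Y_{t+1}=\beta(Y_t+H_t-H_{t+1})$. Hence $\sum_t\|Y_t\|_*\le(\|H_1\|_*+V)/\alpha$.

Without Nesterov momentum, $N_t-H_t=Y_t+Z_t$. With it, the matrix block of this error is multiplied by $\beta$, and the matrix block of $\alpha(\hat H_t-H_t)=Z_t-\beta Z_{t-1}$ is added. In both cases,
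$$\mathcal E:=\sum_t\|N_t-H_t\|_*\le\frac\Sigma{\alpha T}+\frac{2V}\alpha+3\sum_t\|Z_t\|_*.$$
By (13), $\sum_t\langle H_t,U_t\rangle\ge c\Sigma-c\epsilon_0T-2\mathcal E$. Summing (11) bounds the same sum from above by $\Delta/\eta+\delta\Sigma+\Lambda\eta T/2$. Together,
$$c\Sigma\le\frac\Delta\eta+\Big(\frac{5\delta}\alpha+\frac2{\alpha T}\Big)\Sigma+\frac{9\Lambda\eta T}{2\alpha}+6\sum_t\|Z_t\|_*+c\epsilon_0T.$$
The coefficient of $\Sigma$ on the right is at most $c/2$. Rearranging proves the claim. $\square$

For the noise we use the Clarkson–McCarthy inequality (McCarthy, 1967): for $1\le p\le2$,
$$\|A+X\|_{S_p}^p+\|A-X\|_{S_p}^p\le2\|A\|_{S_p}^p+2\|X\|_{S_p}^p.$$
Let $A$ be fixed, $X$ centered, and $X'$ an independent copy of $X$. Jensen's inequality and the symmetry of $X-X'$ give
$$\mathbb E\|A+X\|_{S_p}^p\le\mathbb E\|A+X-X'\|_{S_p}^p\le\|A\|_{S_p}^p+2^p\,\mathbb E\|X\|_{S_p}^p.$$
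Applying this conditionally yields the standard bound for martingale differences,
$$\mathbb E\Big\|\sum_jX_j\Big\|_{S_p}^p\le2^p\sum_j\mathbb E\|X_j\|_{S_p}^p.\tag{14}$$
Diagonal matrices give the same bound in $\ell_p$.

**Lemma 4.** *Under Assumption 2, if $\delta=32K^2\eta/\tau\le\alpha/20$ and $\|U_t\|\le1$, then Algorithm 1 satisfies $\frac1T\sum_t\mathbb E\|Z_t\|_*\le2\alpha^\theta\bar\sigma$.*

*Proof.* Let $\bar Z_t=\alpha\sum_{j\le t}\beta^{t-j}(\hat G_j-\nabla\mathcal L(W_j))$ be the averaged noise in the original coordinates. Since $\sum_{j\ge0}(\alpha\beta^j)^p\le\alpha^{p-1}$, inequality (14) gives $\mathbb E\|\bar Z_t\|_{S_p}\le2\alpha^\theta\sigma$.

The difference $F_t=Z_t-J_t\bar Z_t$ satisfies $F_1=0$. The new noise term cancels in its recursion, which reads
$$F_{t+1}=\beta F_t+\beta(J_t-J_{t+1})\bar Z_t.$$
Claim 3 of Lemma 2 holds on each path for all matrices, so it applies to $\bar Z_t$. Thus $\sum_t\|F_t\|_*\le(\delta/\alpha)\sum_t\|J_t\bar Z_t\|_*$, and
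$$\sum_t\|Z_t\|_*\le\frac{21}{20}\sum_t\|J_t\bar Z_t\|_*\le4K\min\{\kappa d^\theta,\sqrt m\}\sum_t\|\bar Z_t\|_{S_p}.$$
The last step uses Lemma 1 together with $\|\cdot\|_{S_1}\le d^\theta\|\cdot\|_{S_p}$ and $\|\cdot\|_{S_2}\le\|\cdot\|_{S_p}$. Taking expectations finishes the proof. $\square$

### A.4 Stochastic Convergence (Theorem 1)

The first inequality in (5) is Lemma 1. The choice of $\tau$ gives $\delta\le\alpha/20$. The sign and polar maps satisfy (13) with $c=1$ and $\epsilon_0=0$. We claim that
$$\frac1T\sum_t\mathbb E\|H_t\|_*\le11\sqrt{\frac{\Lambda\Delta}{\alpha T}}+24\alpha^\theta\bar\sigma.\tag{15}$$
If $\alpha T\ge8$, this follows from Lemmas 3 and 4 and the choice of $\eta$.

Suppose that $\alpha T<8$. The descent lemma, applied to a polar step of length $\|\nabla\mathcal L(W_1)\|_{S_1}/L$, shows that $\|\nabla\mathcal L(W_1)\|_{S_1}\le\sqrt{2L\Delta}$. By Lemmas 1 and 2, for $t\le T$,
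$$\|H_t\|_*\le3K\kappa\big(\sqrt{2L\Delta}+4K\kappa L\eta T\big)=\tfrac34\sqrt{\Lambda\Delta}\,\big(\sqrt2+\sqrt{\alpha T}\big)\le9\sqrt{\frac{\Lambda\Delta}{\alpha T}}.$$
So (15) holds in this case too.

If $\sigma=0$, we are done. Otherwise, let $\alpha_0=(\Lambda\Delta/(\bar\sigma^2T))^{1/(1+2\theta)}$, so that $\alpha=\min\{1,\alpha_0\}$. Then
$$\sqrt{\frac{\Lambda\Delta}{\alpha_0T}}=\alpha_0^\theta\bar\sigma=\Big(\frac{\Lambda\Delta\,\bar\sigma^{\frac p{p-1}}}T\Big)^{\frac{p-1}{3p-2}}.$$
Inserting $\alpha^{-1/2}\le1+\alpha_0^{-1/2}$ and $\alpha\le\alpha_0$ into (15) gives (5). $\square$

### A.5 Adam (Theorem 2)

We verify (13). Fix a coordinate, and let $x_t$, $\mu_t$, $v_t$ and $u_t$ denote that coordinate of $\hat a_t$, $\mathbf m_t$, $v_t$ and $u_t$. Put $y_t=\sqrt{v_t/(1-\beta_2^t)}+\epsilon_{\rm A}$. The usual Cauchy–Schwarz estimate for Adam gives
$$|\mu_t|\le\alpha\sum_{j=0}^{t-1}\beta^j|x_{t-j}|\le\alpha\Gamma\sqrt{v_t}.$$
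Since $1-\beta^t\ge\alpha$, it follows that $|u_t|\le1$.

Next, $y_t\le\sum_{j=0}^{t-1}\beta_2^{j/2}|x_{t-j}|+\epsilon_{\rm A}$ and $\alpha x_t=\mu_t-\beta\mu_{t-1}$. With $\gamma=\alpha(1-\sqrt{\beta_2})/2\le1$, these give
$$\sum_ty_t\le\frac1{1-\sqrt{\beta_2}}\sum_t|x_t|+T\epsilon_{\rm A}\le\frac1\gamma\sum_t|\mu_t|+T\epsilon_{\rm A}.$$
Consequently,
$$\Gamma\sum_t\mu_tu_t\ge\sum_t\frac{\mu_t^2}{y_t}\ge\sum_t\big(2\gamma|\mu_t|-\gamma^2y_t\big)\ge\gamma\sum_t\big(|\mu_t|-\epsilon_{\rm A}\big).$$
Sum over the coordinates and use $\langle\widetilde M_t,O_t\rangle=\|\widetilde M_t\|_{S_1}$. This proves (13) with $c=\gamma/\Gamma\le1$ and $\epsilon_0=m\epsilon_{\rm A}$.

By (14), the minibatch oracle satisfies Assumption 2 with $2b^{-\theta}\sigma$ in place of $\sigma$. The choice of $\tau$ gives $\delta\le c\alpha/20$. Lemmas 3 and 4 now yield the theorem. $\square$

### A.6 Plain Muown (Corollary 1 and Theorem 3)

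*Proof of Corollary 1.* Run both algorithms on the same samples. On $\mathcal A$, their iterates coincide and $H_t=\nabla\widetilde{\mathcal L}(g_t,R_t)$. All summands in (5) are nonnegative, so restricting the expectations to $\mathcal A$ can only decrease them. $\square$

*Proof of Theorem 3.* Let $H_t=\nabla\widetilde{\mathcal L}(g_t,R_t)$, and let $\hat H_t$ be its stochastic estimate. Each step has product norm at most $\eta$. Smoothness on the segments therefore gives (11) and (12) with $\delta=0$ and $\Lambda=\widetilde L$. Applying (14) to each block gives $\mathbb E\|Z_t\|_*\le2\alpha^\theta\hat\sigma$.

Since $\alpha T\ge8$, Lemma 3 yields (15) with $(\widetilde L,\hat\sigma)$ in place of $(\Lambda,\bar\sigma)$. If $\hat\sigma=0$, then $\alpha=1$ and we are done. Otherwise, define $\alpha_0$ as in Appendix A.4 with these constants. Then $\alpha^{-1/2}\le1+\alpha_0^{-1/2}$ and $\alpha^\theta\le\alpha_0^\theta+(8/T)^\theta$, and the stated bound follows. $\square$
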